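# Sharp Limits on the Speed-up of the Block-wise Circumcentered–Reflection Method on Random Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** On hyperplanes, the block-wise circumcentered–reflection method ranges from alternating projections (one hyperplane per block) to a method that generically needs one step (a single block). We determine the gain of the intermediate choices in two random models. The first consists of ill-conditioned systems with uniformly random left singular vectors, under conditions on the singular values that allow us to cover square Gaussian matrices. If the blocks contain fractions $\beta_1,\dots,\beta_p$ of the rows, bounded away from one, the speed-up over alternating projections is asymptotically $1/(1-\sum_j\beta_j^2)$, simultaneously for all such partitions into consecutive blocks. Thus $p$ equal blocks gain only a factor $p/(p-1)\le2$. The second model consists of rectangular Gaussian systems with a fixed number of blocks, where the dimension tends to infinity before the iteration count. We find the exact rate, and prove that the same expression is a sharp upper bound on the speed-up in the underdetermined case. A companion bound covers overdetermined systems with equal blocks.

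## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, and suppose that the hyperplanes $H_i:=\{s\mid\langle a_i,s\rangle=b_i\}$ have nonempty intersection $S$. The *best approximation problem* asks for the projection $P_S(z)$ of a given point $z\in\mathbb R^n$.

The circumcentered–reflection method (CRM) of Behling, Bello-Cruz and Santos [2, 3] reflects the current point successively through the sets and moves to the circumcenter of the points visited. Their block-wise version (Bw-CRM) [4] divides the sets into consecutive blocks and takes one CRM step per block. They prove that every partition gives linear convergence, that blocks of size one give the method of alternating projections (MAP), and that one full block of hyperplanes generically gives $P_S(z)$ in a single step.

Their least-norm experiments show very little improvement between these extremes. On a system of order 27, MAP takes 147858 iterations, three blocks take 118865, and one block takes a single iteration [4, Table 4]. The authors remark that Bw-CRM seems to inherit the slowness of MAP, and they ask whether there is an optimal block size.

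No bound on the gain holds for all matrices. If two blocks have orthogonal row spaces and each contains nearly parallel rows, Bw-CRM generically ends in one iteration while MAP is arbitrarily slow. We show that on random systems the inherited slowness obeys an exact law. By the *speed-up* we mean $\log\rho/\log\rho_{\rm MAP}$, where $\rho$ and $\rho_{\rm MAP}$ are the linear rates of Bw-CRM and MAP. This is the factor by which the iteration count drops at high accuracy. For blocks of sizes $q_1,\dots,q_p$, put $\kappa:=\sum_j(q_j/m)^2$.

Theorem 1 treats ill-conditioned systems with uniformly random left singular vectors. The singular values are arbitrary, provided that they are bounded, that boundedly many are close to the smallest, and that only $o(m)$ are small. The speed-up is then
$$\frac{1+o(1)}{1-\kappa},$$
simultaneously for all partitions into consecutive blocks of size at most $(1-\varepsilon)m$. Choosing the partition after seeing the matrix therefore does not help. Blocks of size $o(m)$ gain nothing, and a tenfold gain needs a block containing about 90% of the rows.

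Theorems 2 and 3 treat rectangular Gaussian systems with a fixed number of blocks, letting $n\to\infty$ first. We obtain the exact rate by identifying the iteration with the transition operator of a queue. In the underdetermined case, the speed-up is less than $1/(1-\kappa)$ and tends to this value as the matrix becomes square.

Earlier work on Bw-CRM gives upper bounds on the rate through best approximation mappings [4, 1]. Finite convergence of CRM on hyperplanes is studied in [17], and a sharp rate for two subspaces in [5]. On generic hyperplanes Bw-CRM is the cyclic block Kaczmarz method [11]. Needell and Tropp [15] bound the rate of its randomized version, and Yu and Diakonikolas [24] give tight bounds for the cyclic single-row method. Classical comparisons of block and point iterations concern Stieltjes matrices [21] and discretized elliptic equations [18]. As in Section 3 below, the latter are governed by the splitting matrix on the lowest modes.

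The closest results for random data concern the two extreme cases. For two blocks the rate is the squared cosine of the Friedrichs angle [13], and the limiting law of the principal angles is due to Wachter [23]. For single rows, De Sa *et al.* [9] analyze repeated sweeps in the proportional limit. We derive the single-row rate only as the baseline for comparison. To our knowledge, the law of Theorem 1, the rate for three or more blocks and the bounds of Theorem 3 are new.

Section 2 collects definitions and tools. Sections 3 and 4 treat the two models. Section 5 evaluates the formulas, and Section 6 discusses their scope.

## 2 Preliminary and auxiliary results

After a translation we assume $b=0$, so that $S=\ker A$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The reflection through $H_i$ is $R_i$, and $\Pi_I$ is the projection of $\mathbb R^m$ onto the coordinates in $I$.

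**Definition 1 (block-wise operators).** A *partition* $\mathbf B=(I_1,\dots,I_p)$ divides $\{1,\dots,m\}$ into consecutive intervals, listed in increasing order. Set
$$q_j:=|I_j|,\qquad \beta_j:=q_j/m,\qquad \kappa_{\mathbf B}:=\sum_j\beta_j^2 .$$
If $I_j=\{i,\dots,l\}$, then $C_j(x)$ is the point in the affine hull of $x,R_ix,\dots,R_l\cdots R_ix$ that is equidistant from these points. Let $A_j$ consist of the rows in $I_j$, and let $P_j$ be the projection onto $\ker A_j$. The Bw-CRM operator and the block projection operator are
$$C_{\mathbf B}:=C_p\circ\cdots\circ C_1,\qquad T_{\mathbf B}:=P_p\cdots P_1 .$$

We always assume that each $A_j$ has independent rows. This holds almost surely in both models.

**Lemma 1 (Bw-CRM is a product of projections).** *Suppose that $OA$ has the same law as $A$ for every $O\in SO(m)$. For each fixed $z$, almost surely $C_{\mathbf B}^k(z)=T_{\mathbf B}^kz$ for all $k$.*

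*Proof.* Replace each $A_j$ by $O_jA_j$, with independent Haar distributed $O_j\in SO(q_j)$. This changes neither the law of the matrix nor the projections $P_j$. Condition on the original matrix. The countably many points $x=P_{j-1}\cdots P_1T_{\mathbf B}^kz$ are then fixed, and it suffices to prove $C_j(x)=P_jx$ almost surely for each of them.

If $A_jx=0$, both sides equal $x$. Otherwise, number the rows of $O_jA_j$ as $a_1,\dots,a_{q_j}$. By [4, Lemma 3], the equality holds if $\langle a_i,R_{i-1}\cdots R_1x\rangle\ne0$ for every $i$. This inner product is a real-analytic function on the connected group $SO(q_j)$. When the $i$th row of $O_j$ is parallel to $A_jx$, the preceding reflections fix $x$ and the value is $\pm\|A_jx\|\neq0$. Hence the function vanishes only on a null set. ∎

Let $G:=AA^T$. Denote by $D_{\mathbf B}$ its block diagonal part, and by $M_{\mathbf B}$ its block lower triangular part including the diagonal blocks. The next identities are classical [11].

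**Lemma 2 (matrix form).** *We have $M_{\mathbf B}+M_{\mathbf B}^T=G+D_{\mathbf B}$ and $T_{\mathbf B}=\mathrm{Id}-A^TM_{\mathbf B}^{-1}A$.*

*Proof.* The first identity follows from the symmetry of $G$. For the second, write $P_j\cdots P_1x=x-\sum_{l\le j}A_l^Ty_l$. Applying $A_j$ gives $A_jx=\sum_{l\le j}A_jA_l^Ty_l$, that is, $Ax=M_{\mathbf B}y$. ∎

**Lemma 3 (concentration).** *Let $U$ be Haar distributed on $SO(m)$, $m\ge3$, and let $\Phi:SO(m)\to\mathbb R^{\ell\times\ell}$ satisfy $\|\Phi(U)-\Phi(U')\|\le L\|U-U'\|_F$. With probability at least $1-m^{-5}$,*
$$\|\Phi(U)-\mathbb E\Phi(U)\|=O\Big(L\sqrt{(\ell+\log m)/m}\Big),$$
*where the implied constant is absolute.*

*Proof.* A real $L$-Lipschitz function of $U$ deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2/L^2}$ [14, Chapter 5]. Apply this to $\langle v,\Phi(U)w\rangle$, with $v,w$ in a $\frac14$-net of the unit sphere having at most $9^\ell$ points. The norm of a matrix is at most twice the largest absolute value of its bilinear form on this net, so a union bound gives the claim. ∎

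## 3 The speed-up on ill-conditioned systems

In this section $A$ has rank $m$ and
$$G=U\Lambda U^T,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad 0<\lambda_1\le\dots\le\lambda_m .$$
More precisely, $A=UA_0$, where $A_0A_0^T=\Lambda$ is deterministic and $U$ is Haar distributed on $SO(m)$. Scaling $A$ does not change the hyperplanes, so we normalize $\sum_i\lambda_i=m$. As $m\to\infty$, we assume the following for some constant $K$.

- **(A1)** $\lambda_m\le K$.
- **(A2)** $\lambda_1\to0$, and at most $K$ eigenvalues, counted with multiplicity, lie in $[\lambda_1,2\lambda_1]$.
- **(A3)** The number $d$ of eigenvalues not exceeding $\delta:=\lambda_1^{1/3}$ is $o(m)$.

Given (A2), condition (A3) holds whenever the eigenvalues have a limiting distribution with no atom at zero.

Let $\rho_{\mathbf B}$ be the spectral radius of $T_{\mathbf B}$ on $S^\perp$. By Lemma 1, Fubini's theorem and the Jordan form, almost surely
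$$\lim_{k\to\infty}\|C_{\mathbf B}^k(z)-P_S(z)\|^{1/k}=\rho_{\mathbf B}\quad\text{for every }\mathbf B\text{ and almost every }z .$$
In particular, the contraction constant $r_{\mathbf B}$ of [4, Theorem 3] is at least $\rho_{\mathbf B}$.

Fix $\varepsilon\in(0,1)$, and call $\mathbf B$ *admissible* if every $\beta_j\le1-\varepsilon$. Put
$$c_{\mathbf B}:=\sum_{j<l}\beta_j\beta_l=\frac{1-\kappa_{\mathbf B}}2 .$$
Admissible partitions have $c_{\mathbf B}\ge\varepsilon/2$.

### 3.1 Estimates for all partitions

Let $V$ consist of the first $d$ columns of $U$. The next lemma shows that the compression of $M_{\mathbf B}$ to their span is nearly a scalar.

**Lemma 4 (uniform estimates).** *Under (A1)–(A3), with probability $1-O(1/m)$, the following hold uniformly over all admissible partitions:*

1. $\|M_{\mathbf B}\|=O(1)$;
2. $\|V^TM_{\mathbf B}V-c_{\mathbf B}\mathrm{Id}\|=o(1)$;
3. $D_{\mathbf B}\succeq\frac12\varepsilon\delta\,\mathrm{Id}$.

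*Proof.* For an index set $I$, put $\beta_I:=|I|/m$ and $X^I:=U^T\Pi_IU$. The moments of a uniform unit vector give
$$\mathbb EX^I=\beta_I\mathrm{Id},\qquad \mathbb E(X^I_{ii})^2=\frac{|I|(|I|+2)}{m(m+2)} .$$
Since $\sum_l(X^I_{il})^2=X^I_{ii}$, for $l\neq i$ and $J$ disjoint from $I$ we get
$$\mathbb E(X^I_{il})^2=\frac{|I|(m-|I|)}{m(m-1)(m+2)},\qquad \mathbb E X^I_{il}X^J_{il}=-\frac{|I||J|}{m(m-1)(m+2)} .$$
The second formula follows from the first and $X^{I\cup J}=X^I+X^J$.

Changing the signs of two columns of $U$ shows that $\mathbb E X^I\Lambda X^J$ is diagonal. As $\sum_l\lambda_l=m$, its $i$th diagonal entry is $-\beta_I\beta_J+O(\lambda_i+1/m)$. Also $\mathbb EG=\mathrm{Id}$.

Set $\omega:=\delta+\sqrt{(d+\log m)/m}$, which tends to zero. There are at most $m^4$ pairs of intervals. By Lemma 3, with Lipschitz constants at most $4K$, the following hold with probability $1-O(1/m)$ for all intervals $I$ and all intervals $J$ disjoint from $I$:
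$$\|\Pi_I(G-\mathrm{Id})\Pi_I\|=O\big(\sqrt{\beta_I+(\log m)/m}\big),\tag{1}$$
$$\|V^T\Pi_IV-\beta_I\mathrm{Id}\|=O(\omega),\tag{2}$$
$$\|V^T\Pi_IG\Pi_JV+\beta_I\beta_J\mathrm{Id}\|=O(\omega).\tag{3}$$
The rest of the argument is deterministic.

*Item 1.* For a union $I$ of consecutive blocks, let $\Delta(I)$ be the sum of $\Pi_{I_j}G\Pi_{I_l}$ over $j<l$ with $I_j,I_l\subset I$. Split $I$ into consecutive parts $I^-,I^0,I^+$, where $I^0$ is the block containing a middle element of $I$. Then $|I^\pm|\le|I|/2$ and
$$\Delta(I)=\Pi_{I^-}G\Pi_{I^0\cup I^+}+\Pi_{I^0}G\Pi_{I^+}+\big(\Delta(I^-)+\Delta(I^+)\big).$$
The first two terms are bounded by (1). The last is a direct sum, so its norm is the larger of the two norms. This is the usual dyadic treatment of triangular truncation; see [16] for the role of that truncation in Kaczmarz methods. After at most $1+\log_2m$ halvings we obtain
$$\|\Delta(I)\|=O\big(\sqrt{\beta_I}+m^{-1/4}\big).\tag{4}$$
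Item 1 follows because $M_{\mathbf B}=G-\Delta(\{1,\dots,m\})$.

*Item 2.* We have $M_{\mathbf B}=G-\sum_{j<p}\Pi_{I_j}G\Pi_{I_{j+1}\cup\dots\cup I_p}$ and $\|V^TGV\|\le\delta$. Hence (3) gives, for every partition with $p$ blocks,
$$\|V^TM_{\mathbf B}V-c_{\mathbf B}\mathrm{Id}\|=O(p\omega).\tag{5}$$

To remove the factor $p$, put $h:=\sqrt\omega$ and call a block small if its size is at most $hm$. Going from left to right, merge consecutive small blocks into groups. Close a group when its size exceeds $hm$, when the next block is not small, or when the list ends. The resulting partition $\mathbf B'$ has at most $2/h+1$ blocks, and each group has size at most $2hm$.

Thus $|c_{\mathbf B'}-c_{\mathbf B}|\le h$. Moreover, $M_{\mathbf B'}-M_{\mathbf B}$ is the direct sum of the matrices $\Delta(I)$ over the groups, so its norm is $O(\sqrt h+m^{-1/4})$ by (4). Applying (5) to $\mathbf B'$ proves item 2.

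*Item 3.* Let $v$ be a unit vector supported in one block. By (2), $\|V^Tv\|^2\le1-\varepsilon+O(\omega)\le1-\varepsilon/2$ for large $m$. The eigenvalues $\lambda_{d+1},\dots,\lambda_m$ exceed $\delta$, so $\langle v,Gv\rangle\ge\varepsilon\delta/2$. ∎

### 3.2 Comparison between Bw-CRM and MAP

**Theorem 1 (speed-up on ill-conditioned systems).** *Assume (A1)–(A3). With probability tending to one, uniformly over all admissible partitions,*
$$1-\rho_{\mathbf B}=(1+o(1))\frac{2\lambda_1}{1-\kappa_{\mathbf B}},\qquad \frac{\log\rho_{\mathbf B}}{\log\rho_{\rm MAP}}=\frac{1+o(1)}{1-\kappa_{\mathbf B}} .\tag{6}$$

*Proof.* We work on the event of Lemma 4 and drop the subscript $\mathbf B$. By Lemma 2, $TA^T=A^T(\mathrm{Id}-M^{-1}G)$. Thus $\rho$ is the spectral radius of $\mathrm{Id}-M^{-1}G$.

We first bound $\rho$ from above. Let $\mu$ be an eigenvalue with unit eigenvector $w\in\mathbb C^m$. Put $g:=w^*Gw\ge\lambda_1$ and $\zeta:=w^*Mw$. Then $1-\mu=g/\zeta$, which gives the identity underlying the Ostrowski–Reich theorem [21]:
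$$1-|\mu|^2=\frac{g\,(2\operatorname{Re}\zeta-g)}{|\zeta|^2}=\frac{g\;w^*Dw}{|\zeta|^2}.\tag{7}$$

**Case 1:** $g\le\lambda_1^{1/2}$. The component of $w$ orthogonal to the range of $V$ has squared norm at most $g/\delta\le\lambda_1^{1/6}$. Items 1 and 2 of Lemma 4 give $\zeta=c+o(1)$. By (7),
$$1-|\mu|^2=(2+o(1))g/c\ge(2+o(1))\lambda_1/c .$$

**Case 2:** $g>\lambda_1^{1/2}$. By (7) and items 1 and 3, $1-|\mu|^2$ is at least a positive constant times $\lambda_1^{5/6}$. For large $m$ this exceeds $2\lambda_1/c$.

Together the two cases give $1-\rho\ge(1-\rho^2)/2\ge(1+o(1))\lambda_1/c$.

For the reverse inequality, let $E:=\operatorname{diag}(\sqrt{\lambda_1/\lambda_i})$ and $Y:=EU^TMUE$. The matrix $Y$ is similar to $\lambda_1G^{-1}M$, so its eigenvalues are the numbers $\lambda_1/(1-\mu)$. The diagonal entries of $E$ are at most $1$, and those after the $d$th are at most $\lambda_1^{1/3}$. Items 1 and 2 therefore give
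$$\tau:=\|Y-cE^2\|=o(1).$$

Since $cE^2$ is symmetric, for $0\le s\le1$ the spectrum of $cE^2+s(Y-cE^2)$ lies in the union of the closed discs of radius $\tau$ centered at the numbers $c\lambda_1/\lambda_i$. By (A2), at most $K$ centers lie in $[c/2,c]$. Once $2K\tau<c/2$, the connected component of this union containing $c$ consists of at most $K$ discs. By continuity of the eigenvalues in $s$, it contains an eigenvalue of $Y$.

Hence some $\mu$ satisfies $\lambda_1/(1-\mu)=c+o(1)$, and
$$1-\rho\le|1-\mu|=(1+o(1))\lambda_1/c .$$
This proves the first formula. The second follows because MAP is admissible for large $m$ and has $\kappa=1/m$. ∎

**Corollary 1 (square Gaussian systems).** *Let $A$ be $m\times m$ with independent $N(0,1/m)$ entries. Then (6) holds with errors that tend to zero in probability, uniformly over admissible partitions. For any admissible $\mathbf B$, which may depend on $A$, and any $x>0$,*
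$$\mathbb P\Big(\tfrac12m^2(1-\kappa_{\mathbf B})(1-\rho_{\mathbf B})>x\Big)\longrightarrow e^{-x/2-\sqrt x}.$$

*Proof.* The rates depend only on $G$, which has the law of $U\Lambda U^T$ with $U$ Haar distributed and independent of $\Lambda$. Since $\operatorname{tr}G/m\to1$, the normalization is harmless. In probability, $\lambda_m\to4$ and the eigenvalue distribution tends to the Marchenko–Pastur law, which has no atom at zero [8].

Szarek [19] proved that there are positive absolute constants $c_1,\dots,c_4$ such that, for $i\le m/2$,
$$\mathbb P\big(c_1i/m\le\sqrt{\lambda_i}\le c_2i/m\big)\ge1-c_3e^{-c_4i^2}.$$
Apply this with a large fixed $i$ and with a fixed $i'>2c_2i/c_1$. With probability arbitrarily close to one, $\lambda_1=O(m^{-2})$ and fewer than $i'$ eigenvalues lie in $[\lambda_1,2\lambda_1]$.

Thus, outside events of arbitrarily small probability, (A1)–(A3) hold with deterministic bounds, and Theorem 1 applies conditionally on $\Lambda$. The last assertion follows from Edelman's limit $\mathbb P(m^2\lambda_1>x)\to e^{-x/2-\sqrt x}$ [10]. ∎

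## 4 The speed-up on rectangular Gaussian systems

Now let $A$ have independent $N(0,1/n)$ entries, with $m/n\to\gamma\in(0,\infty)\setminus\{1\}$. Let $z$ be a deterministic unit vector. We compare MAP with Bw-CRM on a fixed number $p\ge2$ of blocks satisfying $q_j/n\to\alpha_j\in(0,1)$, so that $\sum_j\alpha_j=\gamma$. Define
$$\varphi(x):=\prod_{j=1}^p(1-\alpha_j+\alpha_jx)\quad\text{for Bw-CRM},\qquad \varphi(x):=e^{\gamma(x-1)}\quad\text{for MAP}.$$

In both cases $\varphi$ is strictly convex and superlinear on $[0,\infty)$, with $\varphi(0)>0$, $\varphi(1)=1$ and $\varphi'(1)=\gamma$. It therefore has exactly one positive fixed point $\eta\neq1$, and $\eta>1$ precisely when $\gamma<1$. Put
$$\theta:=\log\eta,\qquad \psi(t):=\log\varphi(e^t)-t,\qquad f_a(t):=\log(1-a+ae^t).$$
The function $\psi$ is strictly convex, and its zeros are $0$ and $\theta$.

### 4.1 The exact rate

**Lemma 5 (slope at the midpoint).** *In both cases $\psi'(\theta/2)\le0$.*

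*Proof.* For MAP, $\gamma=\theta/(e^\theta-1)$, so $\psi'(\theta/2)=(\theta/2)/\sinh(\theta/2)-1<0$.

For $a\in(0,1)$ and any $\theta\ne0$, set $\nu:=f_a(\theta)/\theta\in(0,1)$. Substituting $a=(e^{\nu\theta}-1)/(e^\theta-1)$ gives
$$f_a'(\theta/2)=\frac{\sinh(\nu\theta/2)}{\sinh(\nu\theta/2)+\sinh((1-\nu)\theta/2)}=\frac12+\frac{\tanh((2\nu-1)\theta/4)}{2\tanh(\theta/4)}=:h(\nu).\tag{8}$$
The function $h$ is convex on $[0,\frac12]$, with $h(0)=0$ and $h(1-\nu)=1-h(\nu)$. On that interval it is therefore superadditive and satisfies $h(\nu)\le\nu$.

For Bw-CRM, the numbers $\nu_j:=f_{\alpha_j}(\theta)/\theta$ sum to one, and $\psi'(\theta/2)=\sum_jh(\nu_j)-1$. If all $\nu_j\le\frac12$, the claim follows. If $\nu_l>\frac12$, it follows from $\sum_{j\ne l}h(\nu_j)\le h(1-\nu_l)=1-h(\nu_l)$. ∎

Let $N,N_1,N_2,\dots$ be independent random variables with probability generating function $\varphi$. Put $Z_k:=k-N_1-\dots-N_k$ and $\sigma:=\max\{1-\gamma,0\}$. Define $u_k(i)$ and $\pi_i$, for $k\ge1$ and $i\ge0$, by
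$$u_k(i):=\frac1k\,\mathbb E\big[Z_k\mathbf 1_{Z_k\ge i}\big],\qquad \sum_{i\ge0}\pi_ix^i:=\frac{(1-x)\varphi(x)}{\varphi(x)-x}.\tag{9}$$
Note that $u_k(i)=0$ for $i>k$.

**Lemma 6 (limiting error).** *In both cases, for each fixed $k\ge1$,*
$$\|C_{\mathbf B}^k(z)-P_S(z)\|^2\longrightarrow e_k^2:=\sum_{i=0}^k\pi_iu_k(i)^2-\sigma$$
*in probability. Moreover, $\sum_i\pi_iu_k(i)=1$.*

*Proof.* By Lemma 1 we may replace $C_{\mathbf B}$ by $T:=T_{\mathbf B}$. The law of $A$ is invariant under right rotations, so we may take $z$ uniform on the sphere and independent of $A$. Given $A$, the squared error then has variance $O(1/n)$ and mean $(\|T^k\|_F^2-\dim S)/n$. Since $\dim S/n\to\sigma$, it remains to find the limit of $\|T^k\|_F^2/n$. Steps 1–3 treat $p$ blocks.

*Step 1: a model on a tree.* The $P_j$ are independent, uniformly distributed projections. By asymptotic freeness [22, 7], the normalized trace of any word in them converges in probability to the corresponding moment of free projections with traces $1-\alpha_j$. We write the standard free product representation in coordinates.

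Consider the finite words in the letters $1,\dots,p$ whose adjacent letters differ, including the empty word $o$. Give a word $v$ the weight $\pi(v):=\prod\alpha_j/(1-\alpha_j)$, with one factor for each letter of $v$. For each $j$, the words split into pairs $\{v,vj\}$ with $v$ not ending in $j$. Let $\mathcal P_j$ replace both values of a function $F$ on each such pair by
$$(1-\alpha_j)F(v)+\alpha_jF(vj).$$

This is an orthogonal projection on $\ell^2(\pi)$. If $v$ does not end in $j$, then $\mathcal P_j-(1-\alpha_j)\mathrm{Id}$ maps $\mathbf 1_v$ to $(1-\alpha_j)\mathbf 1_{vj}$. Every alternating product of these centered operators thus maps $\mathbf 1_o$ to a vector orthogonal to $\mathbf 1_o$. This is freeness in the state defined by $\mathbf 1_o$. With $\mathcal T:=\mathcal P_p\cdots\mathcal P_1$, we conclude that
$$\|T^k\|_F^2/n\longrightarrow\|\mathcal T^k\mathbf 1_o\|^2_{\ell^2(\pi)} .$$

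*Step 2: reduction to a queue.* Let $r(v)$ be the number of maximal increasing runs of $v$, and let $\ell(v)$ be its last letter. Set $r(o)=0$ and $\ell(o)=\infty$. Then $r(vj)=r(v)+\mathbf 1_{\ell(v)>j}$.

The operators $\mathcal P_j$ make sense on all functions. For $x>0$ and $F_0(v):=x^{r(v)}$, we claim that
$$(\mathcal P_j\cdots\mathcal P_1F_0)(v)=x^{\,r(v)-\mathbf 1_{\ell(v)\le j}}\prod_{l\le j}(1-\alpha_l+\alpha_lx).$$
Indeed, if this holds for $j-1$, then just before step $j$ the value at $vj$ is $x$ times the value at $v$. Step $j$ replaces both by $1-\alpha_j+\alpha_jx$ times the value at $v$, which gives the formula for $j$.

Taking $j=p$ yields $(\mathcal TF_0)(v)=\varphi(x)x^{\max\{r(v)-1,0\}}$. For each $v$, this is an identity of polynomials in $x$. Comparing coefficients shows that $\mathcal T$ acts on functions of $r$ as the transition operator of the queue
$$i\longmapsto\max\{i-1,0\}+N .$$
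Since $\mathbf 1_o=\mathbf 1_{r=0}$, the value $(\mathcal T^k\mathbf 1_o)(v)$ is the probability that the queue started at $i=r(v)$ is empty at time $k$.

That happens exactly when $(Z_t)$ first reaches some level $l\ge\max\{i,1\}$ at time $k$. The steps of $(Z_t)$ are integers not exceeding one. By the hitting time theorem [20], its first passage to $l$ occurs at time $k$ with probability $(l/k)\mathbb P(Z_k=l)$. Therefore $(\mathcal T^k\mathbf 1_o)(v)=u_k(r(v))$.

*Step 3: the weights.* Only finitely many words have a given number of runs, so $W(x):=\sum_v\pi(v)x^{r(v)}$ is a formal power series with constant term one. Each $\mathcal P_j$ preserves $\sum_v\pi(v)F(v)$ for finitely supported $F$. The coefficients of $W$ thus form an invariant measure of the queue, that is,
$$W(x)=\varphi(x)\Big(1+\frac{W(x)-1}{x}\Big).$$
Solving gives the series in (9). (This is the Pollaczek–Khinchine formula; the enumeration of these words by descents goes back to [6].) Invariance also gives $\sum_i\pi_iu_k(i)=\pi_0=1$. This proves the lemma for $p$ blocks.

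*Step 4: MAP.* Let $\mathbf B$ have $p\ge\max\{8\gamma,2\}$ nearly equal blocks. By the bounds on extreme Gaussian singular values [8], with probability tending to one, $\|A\|\le2+\sqrt\gamma$ and $D_{\mathbf B}\succeq\frac15\mathrm{Id}$. Then also $D_{\rm MAP}\succeq\frac15\mathrm{Id}$. Lemma 2 gives $\|M_{\mathbf B}^{-1}\|,\|M_{\rm MAP}^{-1}\|\le10$, and hence
$$\|T_{\mathbf B}^k-T_{\rm MAP}^k\|_F\le k\|T_{\mathbf B}-T_{\rm MAP}\|_F\le100k(2+\sqrt\gamma)^2\|M_{\mathbf B}-M_{\rm MAP}\|_F .$$
Moreover,
$$\frac1n\,\mathbb E\|M_{\mathbf B}-M_{\rm MAP}\|_F^2=\sum_j\frac{q_j(q_j-1)}{2n^2}\longrightarrow\frac{\gamma^2}{2p}.$$
The numbers $\pi_i$ and $u_k(i)$ with $i\le k$ depend continuously on finitely many coefficients of $\varphi$. As $p\to\infty$, the coefficients of $(1+\gamma(x-1)/p)^p$ tend to those of $e^{\gamma(x-1)}$. Markov's inequality completes the proof, on letting $n\to\infty$ and then $p\to\infty$. ∎

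**Theorem 2 (exact rate).** *In both cases, the limiting errors satisfy*
$$c_1k^{-3/2}\rho^k\le e_k\le c_2k^{1/2}\rho^k\quad(k\ge1),\qquad\text{where}\quad \rho:=\frac{\varphi(\sqrt\eta)}{\sqrt\eta}=e^{\psi(\theta/2)}<1$$
*and $c_1,c_2>0$ depend only on $\varphi$.*

*Proof.* Implied constants below depend only on $\varphi$. Let
$$\chi(x):=\frac{1-\varphi(x)}{1-x}=\sum_{i\ge0}\mathbb P(N>i)x^i .$$
Then $\sum_i\pi_ix^i=\varphi(x)/(1-\chi(x))$ and $\chi(\eta)=1$. Thus $\chi(\eta x)$ generates a probability law with finite mean and positive mass at $1$. By the renewal theorem [12, Chapter XIII], the coefficients of $1/(1-\chi(\eta x))$, which are all positive, have a positive finite limit. Multiplying by $\varphi(\eta x)$ gives
$$\pi_i\asymp\eta^{-i}.\tag{10}$$
If $\gamma<1$, then $\sum_i\pi_i=1/\sigma$, because $\chi(1)=\gamma$. Together with $\sum_i\pi_iu_k(i)=1$, this shows that for every $\gamma\ne1$,
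$$e_k^2=\sum_{i\ge0}\pi_i\,(u_k(i)-\sigma)^2 .\tag{11}$$

Put $y:=\sqrt\eta$, and tilt the law of each $N_j$ by $\tilde{\mathbb P}(N_j=i):=\mathbb P(N_j=i)y^i/\varphi(y)$. Then
$$\mathbb P(Z_k=l)=\rho^ky^l\,\tilde{\mathbb P}(Z_k=l).$$
Since $\mathbb EZ_k=k(1-\gamma)$, we obtain
$$u_k(i)-\sigma=\begin{cases}\ \ k^{-1}\rho^k\,\tilde{\mathbb E}[Z_ky^{Z_k}\mathbf 1_{Z_k\ge i}],&\gamma>1\quad(y<1),\\ -k^{-1}\rho^k\,\tilde{\mathbb E}[Z_ky^{Z_k}\mathbf 1_{Z_k<i}],&\gamma<1\quad(y>1).\end{cases}$$
In either case $|u_k(i)-\sigma|\le\rho^ky^i\,\tilde{\mathbb E}|Z_1|$. By (10), the terms of (11) with $i\le k$ sum to $O(k\rho^{2k})$. The remaining terms vanish if $\gamma>1$. If $\gamma<1$, they sum to $O(\eta^{-k})$, which is $O(\rho^{2k})$ because $\varphi(y)\ge1$. This proves the upper bound.

For the lower bound, note that $u_k(i)-u_k(i+1)=(i/k)\rho^ky^i\,\tilde{\mathbb P}(Z_k=i)$. By (10), (11) and the Cauchy–Schwarz inequality,
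$$e_k^2\gtrsim\sum_{i=1}^k\eta^{-i}\big(u_k(i)-u_k(i+1)\big)^2\ge k^{-3}\rho^{2k}\,\tilde{\mathbb P}(Z_k\ge1)^2 .$$
Lemma 5 gives $\tilde{\mathbb E}Z_1=-\psi'(\theta/2)\ge0$. The positive numbers $\tilde{\mathbb P}(Z_k\ge1)$ are therefore bounded away from zero, by the central limit theorem. ∎

For $p=2$ the formula reduces to $\rho=\big(\sqrt{\alpha_1(1-\alpha_2)}+\sqrt{\alpha_2(1-\alpha_1)}\big)^2$, the upper edge of Wachter's law [23].

### 4.2 Sharp bounds on the speed-up

From now on the subscript $0$ refers to MAP, while $\psi,\theta,\rho$ refer to Bw-CRM. Let $\beta_j:=\alpha_j/\gamma$ and $\kappa:=\sum_j\beta_j^2$.

**Theorem 3 (speed-up on rectangular systems).** *Let $\Gamma:=\log\rho/\log\rho_0$, with the rates of Theorem 2.*

1. *If $\gamma<1$, then $1<\Gamma<1/(1-\kappa)$. In particular, $\Gamma<p/(p-1)$ for equal blocks.*
2. *If $\gamma>1$ and all $\alpha_j$ equal $\alpha$, then $\Gamma<1/(1-\alpha)$.*
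3. *If $\gamma\to1$ with the $\beta_j$ fixed, then $\Gamma\to1/(1-\kappa)$. Both upper bounds are attained in this limit.*

*Proof.* *Item 1.* Here $\theta,\theta_0>0$. Since $\log(1+x)<x$ for $x>0$, we have $\psi<\psi_0$ on $(0,\infty)$, and so $\theta>\theta_0$. By Lemma 5 and convexity, $\psi$ decreases on $[0,\theta/2]$. Hence $\psi(\theta/2)\le\psi(\theta_0/2)<\psi_0(\theta_0/2)<0$, which gives $\Gamma>1$.

For the upper bound, fix $t\in(0,\theta)$ and write $F_j:=f_{\alpha_j}(t)$. The map $a\mapsto f_a(t)$ is concave and vanishes at zero, so the ratios $F_j/\beta_j$ are ordered oppositely to the $\beta_j$. Chebyshev's sum inequality with weights $\beta_j$, followed by $\psi(t)<0$, gives
$$\sum_j\beta_jF_j\le\kappa\sum_jF_j<\kappa t .$$
By Jensen's inequality,
$$\psi'(t)+1=\gamma\sum_j\beta_je^{t-F_j}\ge\gamma\exp\Big(t-\sum_j\beta_jF_j\Big)>\gamma e^{(1-\kappa)t}.$$

Let $\psi_1(t):=\psi_0((1-\kappa)t)/(1-\kappa)$, whose positive zero is $\theta_1:=\theta_0/(1-\kappa)$. Integrating the last inequality gives $\psi>\psi_1$ on $(0,\theta]$. In particular $\psi_1(\theta)<0$, so $\theta<\theta_1$. By Lemma 5, $\psi_1$ decreases on $[0,\theta_1/2]$. Therefore
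$$\log\rho=\psi(\theta/2)>\psi_1(\theta/2)\ge\psi_1(\theta_1/2)=\frac{\log\rho_0}{1-\kappa}.$$

*Item 2.* For $0<a\le\alpha$, let $\Psi(a,t):=(\gamma/a)f_a(t)-t$. This function is strictly convex in $t$. It has a unique negative zero $\vartheta=\vartheta(a)$, at which $\partial_t\Psi<0$, so $\vartheta$ is smooth. Put $L(a):=-\Psi(a,\vartheta/2)$. Then $L(\alpha)=-\log\rho$, and $L(a)\to-\log\rho_0$ as $a\to0$.

With $x=a(e^t-1)$, we have
$$\partial_a\Psi(a,t)=\frac{\gamma}{a^2}\Big(\frac{x}{1+x}-\log(1+x)\Big)\le0,$$
so $\vartheta'(a)\le0$. Also $\nu:=f_a(\vartheta)/\vartheta=a/\gamma\le\frac12$, and (8) gives $\partial_t\Psi(a,\vartheta/2)=h(\nu)/\nu-1\le0$. It follows that $L'(a)\le-\partial_a\Psi(a,\vartheta/2)$.

Set $y:=e^{\vartheta/2}$, $s:=a/(1-a)$ and $\xi:=a(1-y)/(1-a+ay)$, so that $0<\xi<s$. Using also $L(a)=\frac12\Psi(a,\vartheta)-\Psi(a,\vartheta/2)$, we obtain
$$L'(a)\le\frac{\gamma}{a^2}\big(\xi-\log(1+\xi)\big),\qquad L(a)=\frac{\gamma}{2a}\log\Big(1+\frac{\xi^2}{s}\Big).$$
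Now $\log(1+\xi)\ge2\xi/(2+\xi)$, and $s\log(1+\xi^2/s)$ is strictly increasing in $s$. Hence
$$\xi-\log(1+\xi)\le\frac\xi2\log(1+\xi)<\frac s2\log\Big(1+\frac{\xi^2}{s}\Big).$$
Thus $L'(a)<L(a)/(1-a)$. So $(1-a)L(a)$ is strictly decreasing, which proves item 2.

*Item 3.* Uniformly for $\gamma$ near one,
$$\psi(t)=(\gamma-1)t+\tfrac12vt^2+O(t^3),\qquad v:=\sum_j\alpha_j(1-\alpha_j)\to1-\kappa .$$
Consequently $\theta\sim2(1-\gamma)/v$ and $-\log\rho\sim(1-\gamma)^2/(2v)$. The same expansion holds for MAP with $v=\gamma\to1$. ∎

## 5 Numerical illustrations

Table 1 evaluates the formula of Theorem 2. No simulation is involved.

**Table 1.** Speed-up of $p$ equal blocks over MAP on Gaussian systems.

| | $\gamma=0.5$ | $\gamma=0.9$ | $\gamma\to1$ |
|---|---|---|---|
| $p=2$ | 1.51 | 1.88 | 2 |
| $p=3$ | 1.29 | 1.45 | 1.5 |

The matrices in [4, Tables 2–4] are small and structured, so our theorems do not apply to them. Their behavior is nevertheless similar. In none of those runs do two or more blocks reduce the iteration count by a factor above 1.5. On the square system, the observed factors are 1.16 for nine blocks and 1.24 for three, while $p/(p-1)$ equals 1.125 and 1.5.

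## 6 Concluding remarks

In the model of Section 3, Theorem 1 answers the block size question of [4] as far as iteration counts are concerned. If blocks may contain at most $q\le(1-\varepsilon)m$ rows, an asymptotically best partition uses blocks of size $q$ and one remainder, in any position, since this maximizes $\kappa$. Its speed-up is at most $(1+o(1))\,m/(m-q)$. For $q\le m/2$, blocking therefore cannot save time asymptotically if a block sweep costs more than two MAP sweeps.

Three restrictions remain. The hyperplanes are kept in their given order, as in [4], so regrouping them according to the data is not covered. In Section 4 the dimension tends to infinity before the iteration count, and we have not proved that the spectral radius of the finite matrices converges to $\rho$. Finally, for subspaces of higher codimension the circumcenter step is generally nonlinear, and we do not know whether a similar limit on the speed-up holds.

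## References

1. Bauschke, H.H., Ouyang, H., Wang, X.: Best approximation mappings in Hilbert spaces. arXiv:2006.02644 (2020)
2. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: Circumcentering the Douglas–Rachford method. Numer. Algorithms 78 (2018)
3. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: On the linear convergence of the circumcentered-reflection method. Oper. Res. Lett. 46 (2018)
4. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: The block-wise circumcentered–reflection method. Comput. Optim. Appl. 76 (2020); arXiv:1902.10866
5. Bello-Cruz, Y.: On the sharp linear convergence rate of the circumcentered–reflection method on subspaces. arXiv:2606.07888 (2026)
6. Carlitz, L., Scoville, R., Vaughan, T.: Enumeration of pairs of sequences by rises, falls and levels. Manuscripta Math. 19 (1976)
7. Collins, B., Śniady, P.: Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys. 264 (2006)
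8. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland (2001)
9. De Sa, C., Ahle, T.D., Bulatov, Y., Ré, C.: Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271 (2026)
10. Edelman, A.: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. 9 (1988)
11. Elfving, T.: Block-iterative methods for consistent and inconsistent linear equations. Numer. Math. 35 (1980)
12. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. 1, 3rd edn. Wiley (1968)
13. Kayalar, S., Weinert, H.L.: Error bounds for the method of alternating projections. Math. Control Signals Systems 1 (1988)
14. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
15. Needell, D., Tropp, J.A.: Paved with good intentions: analysis of a randomized block Kaczmarz method. Linear Algebra Appl. 441 (2014)
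16. Oswald, P., Zhou, W.: Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl. 478 (2015)
17. Ouyang, H.: Finite convergence of locally proper circumcentered methods. arXiv:2011.13512 (2020)
18. Parter, S.V., Steuerwalt, M.: Block iterative methods for elliptic and parabolic difference equations. SIAM J. Numer. Anal. 19 (1982)
19. Szarek, S.J.: Condition numbers of random matrices. J. Complexity 7 (1991)
20. Takács, L.: Combinatorial Methods in the Theory of Stochastic Processes. Wiley (1967)
21. Varga, R.S.: Matrix Iterative Analysis, 2nd edn. Springer (2000)
22. Voiculescu, D.: Limit laws for random matrices and free products. Invent. Math. 104 (1991)
23. Wachter, K.W.: The limiting empirical measure of multiple discriminant ratios. Ann. Statist. 8 (1980)
24. Yu, R., Diakonikolas, J.: Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034 (2026)
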